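# Tail Tension Sets the Limit of Label-Free Early Stopping in Best-of-N Sampling with Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-N sampling can lose accuracy as the number of samples grows. Yano, Ishibashi and Oyamada (2026) proposed to prevent this by stopping early, using reward scores but no correctness labels. We determine how well any such rule can do in their Gaussian model. Assume that correct responses have at least the mean reward of incorrect ones, that pass@1 is at most a fixed $p_0<1$, that the incorrect-to-correct variance ratio is at most $\kappa$, and that some sample size $n\le N$ has accuracy at least $1-\delta$. Among rules that stop and return the highest-scoring response so far, the best worst-case accuracy is

$$\min(\kappa,\log N)^{-\delta/\log^2(1/\delta)}+o(1)$$

as $\delta\to0$, uniformly in $\kappa$ and $N$. For a bounded variance ratio, labels are therefore asymptotically unnecessary. When the ratio and the budget are large enough, every rule is almost always wrong on some instance where a fixed sample size is almost always right. One anytime rule attains the limit to any prescribed tolerance, without knowing the means, the variances or $\delta$. The guarantee does not extend from Gaussian to log-concave rewards.

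## 1 Introduction

Best-of-N (BoN) sampling draws several responses from a language model and returns the one that a reward model scores highest. With an imperfect reward model, accuracy can rise and then fall as the number of samples $n$ grows (Gao et al., 2023; Khalaf et al., 2025). The best $n$ depends on the problem, and correctness labels are not available at inference time.

Yano et al. (2026) explain the decline as a competition between the reward tails of correct and incorrect responses. For Gaussian rewards, it occurs when correct responses have the higher mean and incorrect responses have the higher variance, a condition they call tail tension. Their stopping rule fits a Gaussian mixture to the scores and stops at the estimated crossover of the two tails. They support the rule by experiments and give no accuracy guarantee.

A two-component Gaussian mixture is identifiable from unlabeled scores, so one might expect a better rule of this kind to match the best fixed $n$. The obstacle is timing. The rule must gather evidence about the correct component before an incorrect response takes the lead. We determine the outcome of this race, including the constant in the exponent.

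Our contributions are as follows.

- We find the minimax accuracy of label-free stopping for Gaussian rewards as the error of the best fixed $n$ tends to zero. We assume that correct responses have at least the mean reward of incorrect ones and that pass@1 is bounded away from one (Theorem 1).
- We prove the lower bound even for rules that know the incorrect distribution and both variances (Theorem 2).
- We give a matching anytime rule (Theorem 3). On some instances its accuracy is near one, while stopping at the true crossover is asymptotically no better than taking one sample (Proposition 1).
- We construct log-concave instances on which every label-free selection rule fails, even when the error of the best fixed $n$ is far smaller than the Gaussian theory requires (Proposition 2).

## 2 Early Stopping in Verifiable Problems

### 2.1 Setting

Fix a problem. Responses are i.i.d., and each is correct with probability $p$. Its score is $\mathcal N(\mu_c,\sigma_c^2)$ if it is correct and $\mathcal N(\mu_w,\sigma_w^2)$ otherwise. Let $M_t$ be the largest of the first $t$ scores, and let $S_n$ be the accuracy of BoN with $n$ samples.

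A *label-free stopping rule* with budget $N$ is a possibly randomized stopping time $\tau\le N$ that observes only the scores. It returns the response with score $M_\tau$, and we write $S_\tau$ for its accuracy. The rule of Yano et al. has this form.

Fix $p_0\in(0,1)$ throughout. For $N\ge3$ and $\kappa\ge1$, let $\mathcal G(N,\kappa,\delta)$ be the set of instances with

$$0<p\le p_0,\qquad \mu_c\ge\mu_w,\qquad \sigma_w^2\le\kappa\sigma_c^2,\qquad \max_{n\le N}S_n\ge1-\delta .$$

The class allows both monotonic improvement and reward hacking. Its minimax accuracy is

$$V(N,\kappa,\delta):=\sup_\tau\ \inf_{\mathcal G(N,\kappa,\delta)}S_\tau,$$

with $V=1$ if the class is empty. We write

$$\ell:=\log(1/\delta),\qquad \Lambda:=\min(\kappa,\log N),\qquad T:=\frac{\delta\log\Lambda}{\ell^2}.$$

### 2.2 Reduction to Posterior Odds

Let $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. For the analysis, rescale the scores so that incorrect responses are $\mathcal N(0,1)$ and correct ones are $\mathcal N(\Delta,\sigma^2)$. Let $F$ be the distribution function of a score. The posterior log-odds that a response with score $r$ is correct are

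$$g(r)=\log\frac{p}{(1-p)\sigma}+\frac{r^2}{2}-\frac{(r-\Delta)^2}{2\sigma^2}.$$

Put $h=e^g/(1+e^g)$. Labels are independent given the scores, so every label-free rule satisfies

$$\Pr(\text{output is correct}\mid\text{scores},\tau)=h(M_\tau).\tag{1}$$

If $\sigma<1$, then $g$ is a concave parabola with peak at $r^*=\Delta/(1-\sigma^2)$. A rule must then stop while the running maximum is near this peak. If $\sigma\ge1$, then $g$ is nondecreasing on $[0,\infty)$.

## 3 The Limit of Label-Free Stopping

### 3.1 Classification of Stopping Behaviors

**Theorem 1 (Minimax accuracy).** *For each fixed $p_0\in(0,1)$,*

$$\lim_{\delta\to0}\ \sup_{N\ge3,\ \kappa\ge1}\ \bigl|V(N,\kappa,\delta)-e^{-T}\bigr|=0 .$$

**Corollary 1 (Three regimes).**

1. *Labels are unnecessary. For fixed $\kappa$, $V\to1$ as $\delta\to0$, uniformly in $N$.*
2. *Every rule fails. For fixed $\delta\in(0,1)$, $V\to0$ as $\Lambda\to\infty$.*
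3. *Critical regime. If $\kappa\ge\log N$ and $\delta=c\,(\log\log\log N)^2/\log\log N$ for a constant $c>0$, then $V\to e^{-c}$ as $N\to\infty$.*

The proofs are in Appendix A.1.

The exponent has the following informal explanation. In the hardest instances, a BoN run with error $\delta$ sees about $\ell$ correct responses. Each has a likelihood ratio of about $1/\delta$, so the run supplies about $\ell^2$ nats of evidence. There are about $\Lambda$ possible locations for the correct component, and finding the right one takes $\log\Lambda$ nats. The rule must therefore last for $(\log\Lambda)/\ell^2$ runs. In each run, an incorrect response takes a permanent lead with probability about $\delta$.

### 3.2 Lower Bound

**Theorem 2 (Hard Gaussian instances).** *Fix $c,\varepsilon>0$ and put $\Lambda_c=\exp(c\ell^2/\delta)$. For all sufficiently small $\delta$, there is a finite family of instances with*

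$$p\le p_0,\qquad \mu_c>\mu_w=0,\qquad \sigma_w=1,\qquad \sigma_c^2=1/\Lambda_c,$$

*such that:*

1. *each instance has $S_n\ge1-\delta$ for some $n\le e^{\Lambda_c}$;*
2. *every label-free stopping rule, with any finite budget, has average accuracy at most $e^{-c}+\varepsilon$ over the family.*

The proof is in Appendix A.2. All instances in the family satisfy the tail-tension condition. They share the incorrect distribution and both variances, so knowing these quantities does not help.

## 4 Lower-Tail Early Stopping

The matching rule estimates the incorrect distribution from the lowest scores. It stops when the highest scores are too numerous and too large to have come from that distribution.

The rule has parameters $\gamma,\rho>0$ and a minimum sample size $t_0$. At each time $t\ge t_0$, let $L_1$ and $L_2$ be the $\lceil t^{3/4}\rceil$-th and $\lceil t^{1/2}\rceil$-th smallest scores. With $z_1=\bar\Phi^{-1}(t^{-1/4})$ and $z_2=\bar\Phi^{-1}(t^{-1/2})$, set

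$$\hat\sigma=\frac{L_1-L_2}{z_2-z_1},\qquad \hat\mu=L_1+z_1\hat\sigma,\qquad \hat q_t(r)=\bar\Phi\Bigl(\frac{r-\hat\mu}{\hat\sigma}\Bigr).$$

Let $R_{t,j}$ be the $j$-th largest score. The rule stops at the first $t\ge t_0$ such that, for some $1\le j\le t$,

$$\hat q_t(R_{t,j})\le u_{t,j}:=\rho\,\frac jt\,(\log t)^{-(1+\gamma)/j}.\tag{2}$$

If this has not happened by time $N$, it stops at $N$. The rule is invariant under increasing affine changes of the scores, and it uses $N$ only as a cap.

The next lemma shows that the estimated tail is never much too small, even when the lowest scores come from correct responses. Under tail tension it is accurate up to a constant factor.

**Lemma 1 (Tail estimate).** *Let $p\le p_0$ and $\Delta\ge0$. There are constants $C_0,t_*$, depending only on $p_0$, such that for each $t\ge t_*$ the following holds with probability at least $1-4e^{-\sqrt t/6}$. For all $u\in[t^{-2},1/10]$ and all $r$:*

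- *(a) if $\hat q_t(r)\le u$, then $r>0$ and $\bar\Phi(r)\le C_0u$;*
- *(b) if $\sigma\le1$ and $\bar\Phi(r)\le u/C_0$, then $\hat q_t(r)\le u$.*

**Theorem 3 (Guarantee for the rule).** *For every $\varepsilon>0$ there are $\gamma,\rho,t_0$ and $\delta_0>0$, depending only on $\varepsilon$ and $p_0$, such that rule (2) satisfies*

$$S_\tau\ge e^{-T}-\varepsilon$$

*on every instance in $\mathcal G(N,\kappa,\delta)$, for all $N\ge3$, $\kappa\ge1$ and $\delta\le\delta_0$.*

See Appendices A.3 and A.4 for the proofs.

**Example: stopping at the crossover.** The rule of Yano et al. stops at an estimate of

$$n^\star=\exp\Bigl(\frac{(\mu_c-\mu_w)^2}{2(\sigma_w-\sigma_c)^2}\Bigr).$$

They note that this is a crossover scale and need not maximize accuracy. The difference can be the entire benefit of BoN.

**Proposition 1.** *Fix $p\in(0,1)$, and let $\mu_c=1$, $\mu_w=0$, $\sigma_w=1$ and $\sigma_c=1-1/z$. As $z\to\infty$,*

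$$S_{\lceil n^\star\rceil}\to p=S_1,\qquad S_{\lceil (n^\star)^{1/4}\rceil}\to1 .$$

The proof is in Appendix A.5. The variance ratio here tends to one. For $p\le p_0$ and $N\ge\lceil n^\star\rceil$, Theorem 3 therefore gives rule (2) accuracy at least $1-\varepsilon-o(1)$.

## 5 Beyond Gaussian Rewards

Yano et al. leave stopping for non-Gaussian rewards as future work. For Gaussian rewards, Theorem 1 gives $V\to1$ when $\delta=1/\log N$ and $N\to\infty$, whatever the variance ratio. No such statement holds for log-concave rewards.

**Proposition 2 (Log-concave instances).** *Let $\delta\in(0,1)$ and $\omega=\sqrt{(8/3)\log(4/\delta)}$, and suppose that $m:=\lfloor\sqrt{\log N}/(4\omega)\rfloor\ge1$. There are $m$ instances with log-concave correct and incorrect score densities such that:*

1. *each has $p\le\bar\Phi(\omega)$, a higher mean for correct responses, and $\max_{n\le N}S_n\ge1-\delta$;*
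2. *in each, the unlabeled scores are exactly $\mathcal N(0,1)$;*
3. *every label-free rule has accuracy at most $1/m$ on one of them, even if it may return any sampled response.*

The proof is in Appendix A.6. The bound $1/m$ tends to zero whenever $\delta=N^{-o(1)}$.

## 6 Related Work

**Choosing the budget of Best-of-N.** The closest work is Yano et al. (2026), from which we take the Gaussian model, the tail-tension condition and the label-free stopping problem. Khalaf et al. (2025) and Gui et al. (2026) choose the budget using labeled data. Identity (1) for fixed $n$ underlies both analyses. Kalayci et al. (2025) stop adaptively to trade reward against sampling cost. Huang et al. (2025) avoid overoptimization by changing the selection rule. To our knowledge, neither side of Theorem 1 was previously known.

**Impossibility results.** Dorner et al. (2025) show that accuracy at large $n$ cannot be extrapolated from small $n$ for general verifiers. Gui et al. (2026) observe that the marginal score distribution does not determine the likelihood ratio between the classes. Proposition 2 is a quantitative log-concave form of that observation. Misra et al. (2026) show that truncating the budget can fail on curves that fall and later recover. Theorem 2 concerns a different obstruction: the model is identifiable and the rule may adapt to every score, but the evidence arrives too late.

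**Sparse mixtures and sequential tests.** Statistic (2) is of Berk–Jones type (Berk and Jones, 1979), with a null distribution estimated from the data as in Efron (2004). Donoho and Jin (2004) and Cai et al. (2011) study the detection of sparse Gaussian mixtures at a fixed sample size. The iterated-logarithm cost of testing at all times, and the union bound over dyadic blocks, are classical (Farrell, 1964; Darling and Robbins, 1967). Comparing many alternatives with one null is also standard. Our problem differs because the output must be correct at the moment of stopping, and waiting can destroy it.

## 7 Conclusion

For Gaussian rewards with $\mu_c\ge\mu_w$ and pass@1 bounded away from one, the minimax accuracy of label-free early stopping is $e^{-T}+o(1)$ as $\delta\to0$. The variance ratio that causes reward hacking thus also limits how well stopping can prevent it. An explicit anytime rule attains this limit to any fixed tolerance.

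**Limitations and Future Work.** Theorem 1 has an additive error, so it does not give the rate at which $V$ approaches zero or one. The hard instances need very small pass@1 and very large variance ratios and budgets. The ratios tabulated by Yano et al. are below four, so the first regime of Corollary 1 is the one closest to their data. We have not optimized the constants of rule (2) or tested it experimentally. Theorem 2 applies to rules that return the current maximum, and does not cover rules that may return a lower-scoring response.

## A Proofs

Let $\psi=-\log\bar\Phi$. This function is increasing and convex on $\mathbb R$. For $r\ge0$, the standard Mills-ratio bounds give

$$r\le\psi'(r)=\frac{\phi(r)}{\bar\Phi(r)}\le r+1,\qquad \frac{r^2}{2}+\log2\le\psi(r)\le r^2+2.\tag{3}$$

We regard the responses as an infinite sequence, so events may refer to times after $N$.

### A.1 Theorem 1 and Corollary 1

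**Proof.** Theorem 3 gives $V\ge e^{-T}-o(1)$ uniformly.

For the converse, take any sequence of parameters with $\delta\to0$ and $T\to T_\infty\in[0,\infty]$. We show that $\limsup V\le e^{-T_\infty}$, which suffices by passing to subsequences. This is trivial if $T_\infty=0$. Otherwise fix $0<c<T_\infty$. Eventually $\Lambda\ge\Lambda_c$, so the family of Theorem 2 lies in $\mathcal G(N,\kappa,\delta)$. Hence $\limsup V\le e^{-c}$, and we let $c\uparrow T_\infty$.

Parts 1 and 3 of the corollary follow because $T\to0$ and $T\to c$, respectively. For part 2, apply Theorem 2 with $c=\log(1/\varepsilon)$ and a sufficiently small $\delta'\le\delta$. Once $\Lambda$ is large enough, the resulting family lies in $\mathcal G(N,\kappa,\delta)$, and so $V\le2\varepsilon$. ∎

### A.2 Theorem 2

**Proof sketch.** We place a narrow correct component at one of about $\Lambda_c$ locations. A rule that stops early cannot tell which location is occupied. A rule that stops late has often been overtaken.

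**Proof.** Fix $\gamma\in(0,1/2)$. Limits are as $\delta\to0$, and all error terms are uniform over instances and rules. Set

$$\sigma=\Lambda_c^{-1/2},\qquad D=\frac{\sqrt{\Lambda_c}}{\ell^2},\qquad m=\lfloor D^2\rfloor,\qquad K=\frac{(1+\gamma)\ell}{\delta}.$$

For $1\le i\le m$, instance $i$ has correct mean $\Delta_i=D+i/D$ and pass@1 $p_i=Kq_i$, where $q_i=\bar\Phi(\Delta_i)$. Note that $p_i\le Ke^{-D^2/2}\to0$. Let

$$B_i=[\Delta_i-\sigma\ell,\ \Delta_i+\sigma\ell].$$

Since $\sigma\ell=1/(D\ell)$, these intervals are disjoint for small $\delta$.

Fix $i$ and drop it from the notation. By (3), $\bar\Phi(r)=(1+O(1/\ell))q$ on $B$. A correct score falls outside $B$ with probability at most $e^{-\ell^2/2}$.

*Step 1: a fixed sample size succeeds.* Let $n=\lceil(\ell+\log\ell)/p\rceil$. BoN is correct if some correct score lies in $B$ and no incorrect score reaches $\min B$. Thus

$$1-S_n\le e^{-np(1-e^{-\ell^2/2})}+n\bar\Phi(\min B)\le(1+o(1))\Bigl(\frac\delta\ell+\frac{\delta}{1+\gamma}\Bigr)\le\delta .$$

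Also $n\le1/q\le e^{4D^2+2}\le e^{\Lambda_c}$. This proves part 1.

*Step 2: a rule must stop in $B$.* On $B$ we have $\phi(r)\ge r\bar\Phi(r)\ge Dq/2$. Since $\sigma D=\ell^{-2}$,

$$e^{g(r)}=\frac{p\,\phi((r-\Delta)/\sigma)}{(1-p)\sigma\phi(r)}\le2K\ell^2\,e^{-(r-\Delta)^2/(2\sigma^2)}\qquad(r\in B).\tag{4}$$

At the endpoints of $B$, this bound is $2K\ell^2e^{-\ell^2/2}=o(1)$. The peak of $g$ lies in $B$, because $0\le r^*-\Delta\le4D\sigma^2<\sigma\ell$. By concavity, $e^g=o(1)$ uniformly outside $B$. Writing $\Pr_i$ for probability under instance $i$, equation (1) gives

$$S_\tau\le{\Pr}_i(M_\tau\in B)+o(1).$$

*Step 3: late stopping.* Put

$$k=\frac{(1-\gamma)\log\Lambda_c}{\ell}=\frac{(1-\gamma)c\,\ell}{\delta},\qquad t^*=\lfloor k/p\rfloor .$$

If $\tau>t^*$ and $M_\tau\in B$, none of the first $t^*$ scores exceeds $\max B$. This has probability at most

$$\exp\bigl(-t^*(1-p)\bar\Phi(\max B)\bigr)=e^{-k/K}+o(1)=e^{-c(1-\gamma)/(1+\gamma)}+o(1).$$

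*Step 4: early stopping.* Let $\Pr_0$ be the law under which all scores are $\mathcal N(0,1)$. The likelihood ratio of the first $t^*$ scores is

$$\mathcal L=\prod_{s\le t^*}(1-p)\bigl(1+e^{g(r_s)}\bigr).$$

Let $X$ count the scores in $B$ among these, and let $Y$ be the sum of $e^{g(r_s)}$ over the others. By (4),

$$\log\mathcal L\le X\log(1+2K\ell^2)+Y=(1+o(1))X\ell+Y.$$

Under $\Pr_i$, the count $X$ is binomial with mean at most $k(1+2/K)$, and $k\to\infty$. By Chebyshev's inequality, $X\le(1+\gamma/2)k$ with probability $1-o(1)$.

Outside $B$, the score density is at most $2(1-p)\phi$. Moreover, $(1-p)\phi e^g$ equals $p$ times the correct density. Hence $\mathbb E_iY\le2t^*pe^{-\ell^2/2}=o(1)$.

Since $(1+\gamma/2)(1-\gamma)<1-\gamma/2$, we conclude that $\mathcal L\le\Lambda_c^{1-\gamma/2}$ with $\Pr_i$-probability $1-o(1)$. The event $\{\tau\le t^*,M_\tau\in B\}$ depends only on the first $t^*$ scores and the rule's randomness. Changing measure gives

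$${\Pr}_i(\tau\le t^*,M_\tau\in B)\le\Lambda_c^{1-\gamma/2}\,{\Pr}_0(M_\tau\in B)+o(1).$$

*Step 5: averaging.* Disjointness gives $\sum_i\Pr_0(M_\tau\in B_i)\le1$. Also $\Lambda_c^{1-\gamma/2}/m\to0$. The average accuracy is therefore at most $e^{-c(1-\gamma)/(1+\gamma)}+o(1)$. Choosing $\gamma$ small proves part 2. ∎

### A.3 Lemma 1

**Proof.** Put $Z=\sqrt{\log t}$, so that $z_1\sim Z/\sqrt2$ and $z_2\sim Z$. Implicit constants in this proof depend only on $p_0$.

The variables $F(L_i)$ are uniform order statistics. By multiplicative Chernoff bounds, with probability at least $1-4e^{-\sqrt t/6}$, each $F(L_i)$ is within a factor two of $\bar\Phi(z_i)$. Work on this event and set $\zeta_i=\bar\Phi^{-1}(F(L_i))$. By (3), $\zeta_i=z_i+O(1/Z)$. Since $F\ge(1-p_0)\Phi$, we also have

$$-L_i\ge\zeta_i-O(1/Z)>0.\tag{5}$$

Let $x=\bar\Phi^{-1}(u)\in[1,2Z]$. The condition $\hat q_t(r)\le u$ is equivalent to $r\ge\hat x$, where

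$$\hat x=L_1+\alpha(L_1-L_2),\qquad 0<\alpha=\frac{x+z_1}{z_2-z_1}=O(1).$$

By (3), shifting $x$ by $O(1/Z)$ changes $\bar\Phi(x)$ by a bounded factor. It suffices to show that $\hat x\ge x-O(1/Z)$ always, and that $\hat x\le x+O(1/Z)$ when $\sigma\le1$.

If $\sigma\le1$, then $F\le\Phi$ on $(-\infty,0]$, so $-L_i\le\zeta_i$. With (5), this gives $L_i=-z_i+O(1/Z)$. Hence $\hat x=x+O(1/Z)$.

For general $\sigma$, let $\beta=\zeta_2/\zeta_1>1$ and $y=-L_1>0$. The function $J(v)=\bar\Phi(\beta\bar\Phi^{-1}(v))$ is convex on $(0,1/2]$, because its derivative

$$J'(v)=\beta\exp\bigl(-(\beta^2-1)\bar\Phi^{-1}(v)^2/2\bigr)$$

increases there. Using $\Delta\ge0$ and then Jensen's inequality,

$$F(-\beta y)\ge(1-p)\bar\Phi(\beta y)+p\,\bar\Phi\Bigl(\beta\,\frac{y+\Delta}{\sigma}\Bigr)\ge J(F(-y))=\bar\Phi(\zeta_2)=F(L_2).$$

Thus $L_2\le-\beta y$, and

$$\hat x\ge y\bigl(\alpha(\beta-1)-1\bigr)=\frac{y}{\zeta_1}\bigl(\alpha(\zeta_2-\zeta_1)-\zeta_1\bigr)=\frac{y}{\zeta_1}\bigl(x+O(1/Z)\bigr).$$

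The last factor is positive, and $y/\zeta_1\ge1-O(Z^{-2})$ by (5). Therefore $\hat x\ge x-O(1/Z)>0$. ∎

### A.4 Theorem 3

**Proof sketch.** Stopping is safe while the maximum lies in an interval $[a,b]$ of high posterior odds. We show that the rule rarely stops below $a$. We then find a time $t_1$ by which it has stopped, and bound the probability that an incorrect score exceeds $b$ by that time.

We first record what the accuracy of a fixed sample size implies. Write $w(r)=(1-p)\bar\Phi(r)$ for the probability that a response is incorrect and scores above $r$.

**Lemma 2.** *Suppose that $\sigma<1$ and $S_n\ge1-\delta$. Let $\lambda\ge0$ satisfy $\eta:=2e^\lambda\delta\le1/2$. Then $\{g\ge\lambda\}$ is a nonempty interval $[a_\lambda,b_\lambda]$ centered at $r^*$. With $A_\lambda=1-F(a_\lambda)$:*

- *(i) $(1-A_\lambda)^n\le\eta$, and $A_\lambda\ge1/(2n)$;*
- *(ii) $w(b_\lambda)\le\delta/(n(1-\eta))\le4\delta A_\lambda$;*
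- *(iii) $w(a_\lambda)\le2e^{-\lambda}A_\lambda$.*

**Proof.** Where $g<\lambda$, we have $1-h\ge e^{-\lambda}/2$. So (1) gives $\Pr(g(M_n)<\lambda)\le\eta$. This proves that the interval is nonempty, that $F(a_\lambda)^n\le\eta$, and that $F(b_\lambda)^n\ge1-\eta$. Bernoulli's inequality completes (i).

Part (ii) follows from

$$\delta\ge1-S_n=\int nF(r)^{n-1}(1-p)\phi(r)\,dr\ge nF(b_\lambda)^{n-1}w(b_\lambda).$$

For (iii), the incorrect mass in $[a_\lambda,b_\lambda]$ is at most $e^{-\lambda}A_\lambda$. The incorrect mass above it is at most $4\delta A_\lambda\le e^{-\lambda}A_\lambda$. ∎

**Proof of Theorem 3.** Set $\gamma=\min(1/20,\varepsilon/9)$. Choose $\rho\le1/10$ so small that

$$\sum_{i\ge1}\sum_{j\ge1}\Bigl(\frac{4eC_0\rho}{\gamma}\Bigr)^j(i\log2)^{-1-\gamma}\le\gamma.\tag{6}$$

Choose $t_0\ge\max(t_*,3)$ so large that $\sum_{t\ge t_0}4e^{-\sqrt t/6}\le\gamma$ and that $u_{t,j}\in[t^{-2},1/10]$ for all $t\ge t_0$ and $j\le t$.

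From now on, constants depend only on $\gamma$ and $p_0$. Terms $o(1)$ tend to zero as $\delta\to0$, uniformly in the instance, $N$ and $\kappa$. Fix $n\le N$ with $S_n\ge1-\delta$.

Let $\lambda_0=\log(1/\gamma)$. If $\sigma<1$, put $[a,b]=[a_{\lambda_0},b_{\lambda_0}]$. If $\sigma\ge1$, put $a=\inf\{r\ge0:g(r)\ge\lambda_0\}$ and $b=\infty$. In both cases $g\ge\lambda_0$ on $[a,b]$ and $g<\lambda_0$ on $(0,a)$.

*Step 1: four unlikely events.* For small $\delta$, each of the following has probability at most $\gamma$.

**(E1)** The conclusion of Lemma 1 fails at some $t\ge t_0$. The bound follows from the choice of $t_0$.

**(E2)** The output is incorrect and $M_\tau\in[a,b]$. The bound follows from (1).

**(E3)** $M_n<a$. For $\sigma<1$, use Lemma 2(i). For $\sigma\ge1$, equation (1) gives $\Pr(0\le M_n<a)\le2\delta/\gamma$. Also $\Pr(M_n<0)\le2^{-n}=o(1)$, because $(1-p_0)^n\le1-S_n\le\delta$.

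**(E4)** Event (E1) does not occur, and (2) holds at some $t\ge t_0$ with $M_t<a$.

To bound (E4), suppose that (2) holds with index $j$ at a time $t\in[2^i,2^{i+1})$. By Lemma 1(a), at least $j$ of the first $2^{i+1}$ scores lie in

$$\{r\in(0,a):\bar\Phi(r)\le C_0\bar u\},\qquad \bar u=\rho j2^{-i}(i\log2)^{-(1+\gamma)/j}.$$

On $(0,a)$, the score density is at most $(1+e^{\lambda_0})\phi\le2\phi/\gamma$. The displayed set therefore has probability at most $2C_0\bar u/\gamma$. Using $\binom sj\le(es/j)^j$, the probability of $j$ such scores is at most the $(i,j)$ term of (6). Summing over $i$ and $j$ gives the bound.

Outside these four events, $M_\tau\ge a$. Indeed, either (2) holds at time $\tau$, or $\tau=N\ge n$. If $\sigma\ge1$, the output is then correct, so $S_\tau\ge1-4\gamma$. For the rest of the proof assume $\sigma<1$.

*Step 2: a level at which correct responses dominate.* Let $W=\psi(b)-\psi(a)$. Call the instance *narrow* if $W\le\gamma\ell$ and *wide* otherwise. Define

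$$y=\begin{cases}a&\text{(narrow)},\\ a_{(1-\gamma/4)\ell}&\text{(wide)},\end{cases}\qquad A=1-F(y).$$

In both cases, $y\le r^*$ and $A\ge1/(2n)$.

In the narrow case, Lemma 2(ii) gives $w(b)\le4\delta A$, and so $w(y)=e^Ww(b)\le4\delta^{1-\gamma}A$. In the wide case, Lemma 2(iii) gives $w(y)\le2\delta^{1-\gamma/4}A$. Thus in both cases

$$\bar\Phi(y)\le\frac{4\delta^{1-\gamma}A}{1-p_0}.\tag{7}$$

Since $r^*$ is the midpoint of $[a,b]$, convexity gives $\psi(b)-\psi(r^*)\ge W/2$. In the wide case it follows that

$$w(b)\le e^{-W/2}w(y)\le2e^{-W/2}\delta^{1-\gamma/4}A.\tag{8}$$

Put $H=\log\log(3/A)>0$. We claim that

$$H\le\log\Lambda+2\log(1+W)+O(1).\tag{9}$$

The bound $A\ge1/(2n)$ gives $H\le\log\log N+O(1)$. For the bound in terms of $\kappa$, Lemma 2 with $\eta=1/2$ shows that $g(r^*)\ge\ell-\log4$. Hence

$$(b-r^*)^2=\frac{2(g(r^*)-\lambda_0)}{\sigma^{-2}-1}\ge\frac1\kappa .$$

By (3), $W\ge\psi(b)-\psi(r^*)\ge r^*(b-r^*)$, so $(r^*)^2\le\kappa W^2$. Finally, $A\ge(1-p_0)\bar\Phi(r^*)$ gives $\log(3/A)\le\kappa W^2+O(1)$. This proves (9).

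*Step 3: the rule stops by time $t_1$.* Set

$$j=\Bigl\lceil\frac{(1+4\gamma)H}{\ell}\Bigr\rceil+\max\bigl(t_0,\lceil2\gamma^{-3}\rceil\bigr),\qquad t_1=\Bigl\lceil\frac{(1+\gamma)j}{A}\Bigr\rceil .$$

Then $t_0\le j\le t_1\le3j/A$, and $\log\log t_1\le H+j$. Consequently,

$$\frac{(1+\gamma)\log\log t_1}{j}\le\frac{1+\gamma}{1+4\gamma}\,\ell+2\le(1-2\gamma)\ell+2 .$$

It follows that $u_{t_1,j}\ge\rho A\delta^{1-2\gamma}/(3e^2)$. By (7), we get $\bar\Phi(y)\le u_{t_1,j}/C_0$ for small $\delta$.

Let **(E5)** be the event that fewer than $j$ of the first $t_1$ scores exceed $y$. This count is binomial with mean at least $(1+\gamma)j$. Chebyshev's inequality bounds the probability of (E5) by $(1+\gamma)/(\gamma^2j)\le\gamma$.

Outside (E1) and (E5), Lemma 1(b) shows that (2) holds at time $t_1$. Hence $\tau\le t_1$.

*Step 4: the probability of being overtaken.* In both cases $w(b)/A=o(1)$. Therefore

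$$t_1w(b)\le(1+\gamma)(1+4\gamma)\,Q+o(1),\qquad Q:=\frac{H\,w(b)}{\ell A}.$$

We bound $Q$ in three cases.

- *Wide.* By (8), (9) and $e^{-W/2}\le\delta^{\gamma/2}$, we have $Q\le2\delta^{1+\gamma/4}\log\Lambda+o(1)=o(1)\,T+o(1)$.
- *Narrow, with $A>\gamma$.* Here $H=O(1)$, so $Q=o(1)$.
- *Narrow, with $A\le\gamma$.* Lemma 2(i) gives $nA/(1-\gamma)\ge-n\log(1-A)\ge\ell-O(1)$. Lemma 2(ii) then gives $w(b)/A\le(1+o(1))\delta/((1-\gamma)\ell)$. By (9), $H\le\log\Lambda+O(\log\ell)$. Hence $Q\le(1+o(1))T/(1-\gamma)+o(1)$.

For $\gamma\le1/20$ we have $(1+\gamma)(1+4\gamma)/(1-\gamma)\le1+7\gamma$. Also $w(b)=o(1)$. Let $E$ be the event that no incorrect score among the first $t_1$ exceeds $b$. For small $\delta$,

$$\Pr(E)=(1-w(b))^{t_1}\ge e^{-(1+8\gamma)T-\gamma}\ge e^{-T}-4\gamma,$$

where the last step uses $Te^{-T}\le1/e$.

*Step 5: conclusion.* Suppose that $E$ occurs and none of (E1)–(E5) occurs. Then $\tau\le t_1$ and $M_\tau\ge a$. If $M_\tau>b$, the output is correct because of $E$. If $M_\tau\le b$, it is correct because (E2) does not occur. Thus $S_\tau\ge e^{-T}-9\gamma\ge e^{-T}-\varepsilon$. ∎

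### A.5 Proposition 1

**Proof.** Here $n^\star=e^{z^2/2}$ and $\sigma=1-1/z$. Let $n=\lceil e^{\theta^2z^2/2}\rceil$ with $\theta\in\{1/2,1\}$.

With probability tending to one, each class contains a constant fraction of the $n$ responses. The maximum of $s$ standard normal variables is $\sqrt{2\log s}+o_P(1)$. So the incorrect maximum is $\theta z+o_P(1)$, and the correct maximum is $1+\sigma\theta z+o_P(1)$. It follows that

$$M_n=\theta z+1-\theta+o_P(1).$$

With $v=(r-1)/\sigma$, we have $r-v=(z-r)/(z-1)$. Thus

$$g(r)=\log\frac{p}{(1-p)\sigma}+\frac{(z-r)(r+v)}{2(z-1)}.$$

At $r=M_n$, the second term is $o_P(1)$ for $\theta=1$ and $(1+o_P(1))z/4$ for $\theta=1/2$. So $h(M_n)$ tends in probability to $p$ and to $1$, respectively. Equation (1) and bounded convergence finish the proof. ∎

### A.6 Proposition 2

**Proof.** For $1\le i\le m$, put $\xi_i=2\omega i$ and

$$h_i(r)=1-\exp\Bigl(-\tfrac12\max\{\omega^2-(r-\xi_i)^2,\,0\}\Bigr).$$

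In instance $i$, draw a score $r\sim\mathcal N(0,1)$ and declare the response correct with probability $h_i(r)$.

*Log-concavity.* The incorrect density is proportional to $\phi(1-h_i)$. Its logarithm is the parabola $\log\phi$ with the arc over $[\xi_i-\omega,\xi_i+\omega]$ replaced by its chord, so it is concave. The correct density is proportional to $\phi h_i$. On its support, $\log h_i$ is the increasing concave function $s\mapsto\log(1-e^{-s})$ applied to a concave function. So this density is also log-concave.

Correct scores exceed $\omega$, and the overall mean is zero. This gives the claims about $p$ and the means.

*A fixed sample size succeeds.* Let $n=\lceil1/\bar\Phi(\xi_i)\rceil$. Since $\xi_i\le\sqrt{\log N}/2$, (3) gives $n\le e^2N^{1/4}+1\le N$. The last inequality holds because $m\ge1$ forces $N\ge16$. Using (3) and $\xi_i\ge2\omega$,

$$\Pr(M_n>\xi_i+\omega/2)\le2e^{-\omega^2},\qquad \Pr(M_n<\xi_i-\omega/2)\le\exp\bigl(-e^{3\omega^2/4}\bigr).$$

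Within $\omega/2$ of $\xi_i$, we have $1-h_i\le e^{-3\omega^2/8}$. Therefore $1-S_n\le4e^{-3\omega^2/8}=\delta$.

*Every rule fails.* The score $R$ of the response returned by a label-free rule has the same law in all $m$ instances. The accuracy in instance $i$ is $\mathbb E\,h_i(R)$. The sets $\{h_i>0\}$ are disjoint, so these accuracies sum to at most one. One of them is therefore at most $1/m$. ∎
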